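\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\w}{\widehat}

\title{An elementary proof of extrapolation for branched processes\\
glued consistently along half-lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Dokuchaev's extrapolation theorem for
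processes on spatial graphs. Finitely many square integrable branches are
glued along half-lines into a connected system, either directly or through
mutually consistent filters that are invertible on a common set of
frequencies. The theorem approximates such a process by one that has spectrum
gaps and is determined, given these gaps, by a half-line of its first branch.
The proof consists of one subtraction and one orthogonality argument, and it
needs no Hardy space theory. Connectedness and consistency are tacit in the
original statement, which is shown to fail without them.
\end{abstract}

\section{Introduction}

A signal that admits several continuations can be regarded as a function on a
branched time axis. Dokuchaev \cite{D17,D19} represents it by a family of
functions on the real line that agree, possibly after filtering, on prescribed
sets. The main result of \cite{D19}, Theorem 1 there, concerns the case where
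these sets contain half-lines. Under certain conditions on the graph and the
filters, an arbitrarily small perturbation gives every branch a spectrum gap
and preserves the gluing. The perturbed family is then determined by
observations of one branch.

The simplest case already shows what has to be done.
\begin{itemize}
\item Let $x_1(t)=x_2(t)$ for $t<0$, and let $P_1,P_2$ be the ideal band-pass
filters for two short disjoint intervals. Subtract $z=P_1x_1+P_2x_2$ from both
branches. They still agree for $t<0$, they have changed little, and
$P_d(x_d-z)=0$ for $d=1,2$. It remains to see that a function with a given
spectrum gap is determined by its past.
\end{itemize}

Let us recall how these two steps were treated earlier. The idea of creating
disjoint gaps while keeping the differences between branches fixed is due to
Dokuchaev. It appears for sequences in \cite[proof of Theorem 2]{D16} and for
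directly glued lines in \cite{D17}. For filtered gluing, \cite{D19} modifies
the first branch and rebuilds the others from the discrepancies between
branches, distinguishing two types of structures and several groups of
branches. The second step is a form of the uniqueness theorem of F. and
M.~Riesz. In \cite{D17,D19} it is deduced from the Paley--Wiener description
of the Hardy space $H^2$ and the logarithmic integrability of its boundary
functions \cite[Chapter 11]{Du}. We know of no other proof of the theorem
of \cite{D19}.

The present paper simplifies both steps. For the approximation, we keep
Dokuchaev's idea and arrive at essentially his approximant, but we solve for
the correction. One formula then serves all branches, both types of
structures, and both norms. For the uniqueness, we replace the Hardy space
results by a direct argument of a few lines. It adapts to continuous time the
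classical device of taking a vector in a shift-invariant subspace orthogonal
to the shifted subspace, known from Hilbert space proofs of Beurling's theorem
\cite{Ha,He}. Neither this device nor the uniqueness statement is claimed as
new. Apart from basic $L_2$ Fourier analysis and orthogonal decomposition, the
whole proof uses only that a nonzero entire function has at most countably
many zeros.

Section \ref{SecD} fixes the notation and states the uniqueness property on
the line. Section \ref{SecM} states the theorem and compares it with the
formulation in \cite{D19}, where two necessary assumptions are left tacit.
Section \ref{SecS} gives the consequence for sampling. All proofs are in
Section \ref{SecP}, and Section \ref{SecC} concludes.

\section{Definitions and background}\label{SecD}

Functions are complex valued, sets are Borel, and equalities between functions
hold almost everywhere. For $x\in L_2(\R)$, the corresponding capital letter
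denotes the Fourier transform
\[
X(\omega)=(\F x)(\omega)=\int_\R e^{-i\omega t}x(t)\,dt .
\]
We write $\|\cdot\|_q$ for the norm of $L_q(\R)$. If $X\in L_1(\R)$, we
identify $x$ with its continuous version; then
$\|x\|_\infty\le\|X\|_1/(2\pi)$.

Let $\I$ be the class of subsets of $\R$ of positive measure, and let
$\I_\infty$ be the class of sets containing a half-line.

Fix $m\ge1$. A \emph{structure} $\TT=(\Gamma,I,h)$ consists of a set $\Gamma$
of directed edges on the vertices $1,\dots,m$ and, for each $(d,k)\in\Gamma$,
a set $I_{d,k}\in\I$ and a bounded linear operator $h_{d,k}$ on $L_2(\R)$.

\begin{definition}[\cite{D19}]
The space $\LL_{2,\TT}$ of $\TT$-branched processes consists of the families
$x=\{x_d\}_{d=1}^m$ in $L_2(\R)$ such that
\[
x_k=h_{d,k}x_d\quad\text{on } I_{d,k},\qquad (d,k)\in\Gamma .
\]
The subspace $\CC_\TT$ is given by the requirement that $X_d\in L_1(\R)$ for
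all $d$. For $G=(G_1,\dots,G_m)\in\I^m$, the subspace $\LL^G_{2,\TT}$ is given
by the requirement that $X_d=0$ on $G_d$ for all $d$.
\end{definition}

\begin{definition}
A path follows edges of $\Gamma$ in their direction, except that an edge with
$h_{d,k}=\Id$ may be followed either way. The structure is connected if every
vertex can be reached by a path from $1$.
\end{definition}

The next statement is the classical uniqueness theorem mentioned above. It is
proved from scratch in Section \ref{SecP}.

\begin{proposition}\label{P}
Let $A,E\in\I$, and let at least one of these sets contain a half-line. If
$x\in L_2(\R)$ vanishes on $A$ and $X$ vanishes on $E$, then $x=0$.
\end{proposition}

\section{Main result}\label{SecM}

By a \emph{filter} with scale $b\in\R\setminus\{0\}$ and symbol
$H\in L_\infty(\R)$ we mean the operator $T$ on $L_2(\R)$ given by
\[
(\F Tz)(b\omega)=H(\omega)Z(\omega).
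\]
Filters of scale $1$ are the Fourier multipliers. The map
$z\mapsto az(b\,\cdot+t_0)$ is a filter with scale $b$ and symbol
$a|b|^{-1}e^{i\omega t_0}$.

\begin{condition}\label{A}
There are a set $D\in\I$, a number $c>0$, and filters $T_1,\dots,T_m$ with
scales $b_d$ and symbols $H_d$, such that $b_1=1$, $H_1=1$, $|H_d|\ge c$ on
$D$ for all $d$, and
\begin{equation}\label{cons}
h_{d,k}T_dz=T_kz
\end{equation}
for all $(d,k)\in\Gamma$ and all $z\in L_2(\R)$ with $Z=0$ outside $D$.
\end{condition}

\begin{theorem}\label{T}
Let Condition \ref{A} hold, and let $x\in\LL_{2,\TT}$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There are sets $G_1,\dots,G_m$ of finite positive measure and a
process $\w x\in\LL^G_{2,\TT}$ such that
\begin{equation}\label{appr}
\max_{d}\bigl(\|x_d-\w x_d\|_2+\|x_d-\w x_d\|_\infty\bigr)\le\varepsilon .
\end{equation}
If $x\in\CC_\TT$, then $\w x\in\CC_\TT$.
\item[(ii)] If $X_1$ vanishes on a set $\bar G\in\I$ with
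$\mes(D\setminus\bar G)>0$, then one can take $G_1=\bar G$ in (i), whether or
not this set has finite measure.
\item[(iii)] Suppose that $\TT$ is connected and that $I_{d,k}\in\I_\infty$
for all $(d,k)\in\Gamma$. Let $G\in\I^m$ and $\bar I\in\I$, where
$\bar I\in\I_\infty$ or $G_1\in\I_\infty$. Then every $\w x\in\LL^G_{2,\TT}$
is uniquely determined in this class by $\w x_1|_{\bar I}$.
\end{enumerate}
\end{theorem}

These statements contain the conclusions of \cite[Theorem 1]{D19}: the two
approximation statements and the two uniqueness statements. In addition, the
uniform estimate in (\ref{appr}) holds for all $x\in\LL_{2,\TT}$, and not only
for $x\in\CC_\TT$. Let us compare the hypotheses.

\begin{remark}\label{R}\rm
The theorem in \cite{D19} assumes that all $I_{d,k}\in\I_\infty$ and that one
of two conditions holds.

Condition 1 there says that all $h_{d,k}=\Id$. It gives Condition \ref{A} with
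$T_d=\Id$ and $D=\R$.

In Condition 2 there, the edges from $1$ to a group of vertices $M_p$,
$p=1,\dots,n$, carry a multiplier ${\rm h}_p$. Its symbol is bounded on $\R$
and bounded away from zero on an open set $D$ common to all $p$. All other
edges carry the identity, and different groups have disjoint sets of
descendants. We read this condition as including \emph{consistency}: the
product of the operators along a path from $1$ to $d$ depends only on $d$, the
empty product being $\Id$. This is automatic for trees. For a connected
structure, call this product $T_d$; thus $T_d={\rm h}_p$ on $M_p$ and its
descendants. Appending the edge $(d,k)$ to a path gives $T_k=h_{d,k}T_d$, so
Condition \ref{A} holds with the same $D$. The same choice of $T_d$ covers the
time changes ${\rm h}_pz=az(b\,\cdot+t_0)$, $ab\ne0$, which \cite{D19} also
lists as admissible.
\end{remark}

Connectedness and consistency are not written among the hypotheses of
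\cite[Theorem 1]{D19}, but its proof uses both. The first is assumed in
Lemma 1 there. The second, in the form (\ref{cons}), is what keeps the
differences $x_k-h_{d,k}x_d$ unchanged in the proof of Lemma 2 there. Neither
can be omitted. If $m=2$ and $\Gamma=\emptyset$, the first branch says nothing
about the second. For consistency, we have the following example.

\begin{example}\label{E}\rm
Let $m=3$, $\Gamma=\{(1,2),(1,3),(2,3)\}$, and $I_{d,k}=(-\infty,0)$ for all
edges. Let $h_{1,2}=2\,\Id$ and $h_{1,3}=h_{2,3}=\Id$. The literal wording of
Condition 2 in \cite{D19} is met with $M_1=\{2\}$ and $M_2=\{3\}$. Every
branched process satisfies $x_1=x_3=x_2=2x_1$ for $t<0$, so all its branches
vanish there. By Proposition \ref{P}, $\LL^G_{2,\TT}=\{0\}$ for every
$G\in\I^m$. Hence the process $x_1=x_2=x_3=\Ind_{[0,1]}$ cannot be
approximated.
\end{example}

\section{Application: sampling of branched processes}\label{SecS}

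An oversampled band-limited function is determined by its past samples; see,
e.g., \cite{V}. Proposition \ref{P} yields this fact as well, so the one-sided
sampling result of \cite{D19} needs no further input.

\begin{theorem}\label{S}
Let $\TT$ be connected and satisfy Condition \ref{A}, with all
$I_{d,k}\in\I_\infty$. Let $\Omega>0$, $0<\tau<\pi/\Omega$, and
$\mes(D\cap[-\Omega,\Omega])>0$. Let $x\in\LL_{2,\TT}$ be such that $X_1=0$ on
$G_1=\R\setminus[-\Omega,\Omega]$. Then, for every $\varepsilon>0$, there are
$G_2,\dots,G_m\in\I$ and $\w x\in\LL^G_{2,\TT}$ satisfying (\ref{appr}). For
each $s\in\ZZ$, this process is uniquely determined in $\LL^G_{2,\TT}$ by the
samples $\{\w x_1(\tau k)\}_{k\in\ZZ,\,k\le s}$.
\end{theorem}

\section{Proofs}\label{SecP}

\noindent\emph{Proof of Proposition \ref{P}.}
Since $\F X=2\pi x(-\,\cdot)$, we may exchange the roles of $x$ and $X$. We
may also reverse time. So assume that $A\supset(-\infty,a)$. Consider the
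decreasing family of closed subspaces
\[
V_r=\{v\in L_2(\R):\ v=0\text{ on }(-\infty,r),\ \ \F v=0\text{ on }E\},
\qquad r\in\R .
\]
Let $g\in V_r$ be orthogonal to $V_{r+1}$, and consider its autocorrelation
\[
\rho(s)=\int_\R g(t-s)\overline{g(t)}\,dt
=\frac1{2\pi}\int_\R e^{-i\omega s}|\F g(\omega)|^2\,d\omega .
\]
For $s\ge1$ we have $g(\cdot-s)\in V_{r+1}$, so $\rho(s)=0$ and
$\rho(-s)=\overline{\rho(s)}=0$. By Fourier inversion,
\[
|\F g(\omega)|^2=\int_{-1}^{1}e^{i\omega s}\rho(s)\,ds .
\]
The right-hand side is an entire function of $\omega$ that vanishes almost
everywhere on $E$. Hence it vanishes identically, and $g=0$. Thus
$V_r=V_{r+1}$ for every $r$. It follows that
$x\in V_a=V_{a+1}=V_{a+2}=\cdots$, and so $x=0$. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{T}.}
We prove (i) and (ii) together, putting $\bar G=\emptyset$ for (i). Let
$0<\delta<\mes(D\setminus\bar G)/m$. Cut $D\setminus\bar G$ by a grid of step
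$\delta$. At least $m$ of the pieces have positive measure; choose $m$ such
pieces $J_1,\dots,J_m$. Define $z\in L_2(\R)$ and $\w x$ by
\begin{equation}\label{corr}
Z(\omega)=
\begin{cases}
X_d(b_d\omega)/H_d(\omega), & \omega\in J_d,\quad d=1,\dots,m,\\
0, & \text{otherwise},
\end{cases}
\qquad\quad \w x_d=x_d-T_dz .
\end{equation}

By (\ref{cons}), $\w x_k-h_{d,k}\w x_d=x_k-h_{d,k}x_d$ for every edge, so
$\w x\in\LL_{2,\TT}$. Next,
\[
\w X_d(b_d\omega)=X_d(b_d\omega)-H_d(\omega)Z(\omega)=0,\qquad\omega\in J_d,
\]
so $\w x_d$ has the gap $G_d=b_dJ_d$. The function $\w X_1=X_1-Z$ also
vanishes on $\bar G$, as required in (ii).

By the absolute continuity of the integral and the Cauchy--Schwarz inequality,
\[
\|Z\|_2^2\le\frac1{c^2}\sum_{d=1}^m\int_{J_d}|X_d(b_d\omega)|^2d\omega\to0,
\qquad
\|Z\|_1\le\sqrt{m\delta}\,\|Z\|_2\to0
\]
as $\delta\to0$. For $q=1,2$, we have
$\|X_d-\w X_d\|_q\le|b_d|^{1/q}\|H_d\|_\infty\|Z\|_q$. This gives (\ref{appr})
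for small $\delta$. It also shows that $\w X_d$ is integrable if $X_d$ is.

To prove (iii), let $u$ be the difference of two processes in $\LL^G_{2,\TT}$
whose first branches agree on $\bar I$. Then $u\in\LL^G_{2,\TT}$, and $u_1=0$
by Proposition \ref{P}. If $u_d=0$ and a path steps from $d$ to $k$, then
$u_k$ vanishes on a half-line by the gluing relation. Since $U_k=0$ on $G_k$,
Proposition \ref{P} gives $u_k=0$. By connectedness, $u=0$. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{S}.}
The process $\w x$ is supplied by Theorem \ref{T}(ii). By Theorem
\ref{T}(iii), it suffices to show that $u\in L_2(\R)$ is zero if $U=0$ on
$G_1$ and $u(\tau k)=0$ for $k\le s$. In $L_2(-\pi/\tau,\pi/\tau)$, the
Fourier series of $U$ is
\[
U(\omega)=\tau\sum_{k\in\ZZ}u(\tau k)e^{-i\omega\tau k}.
\]
Hence the step function $v=\sum_ku(\tau k)\Ind_{[\tau k,\tau k+\tau)}$ belongs
to $L_2(\R)$, and $\F v=\tau^{-1}U\cdot\F\Ind_{[0,\tau)}$ on
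$(-\pi/\tau,\pi/\tau)$. Thus $v=0$ on $(-\infty,\tau s)$ and $\F v=0$ on
$(\Omega,\pi/\tau)$. By Proposition \ref{P}, $v=0$. All samples of $u$
therefore vanish, and $U=0$. $\Box$

\section{Conclusions and further questions}\label{SecC}

The graph enters the extrapolation theorem in only two ways. Consistency
provides the families $\{T_dz\}$, which can be subtracted without disturbing
the gluing. Connectedness carries uniqueness from one branch to the next.

Structures that violate Condition \ref{A} are not covered here. Example
\ref{E} shows that approximation can fail for them. It would be of interest to
decide when it survives, for instance when the edges of an inconsistent cycle
are glued along half-lines of opposite directions.

\end{document}
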